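\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\mathrm d}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fr}{\mathfrak r}
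\newcommand{\sz}{\mathsf z}
\newcommand{\vr}{\varrho}
\allowdisplaybreaks

\title{Limit Laws at the Spectral Edge of Regularized Laplacian Matrices under Severe Degree Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral embedding of a network keeps the eigenvectors whose eigenvalues stand out from the noise. Deciding which ones do requires the distribution of the largest noise eigenvalue. We determine all limits of this distribution for the suitably regularized Laplacian of a sparse degree-corrected network. The average degree may be bounded, and the degree profile may have polynomially large hubs of any shape. The limits form a compact family, indexed by the sizes of the hubs relative to the $\ell^3$ norm of the profile. The Airy process, and with it the Tracy--Widom law, appears exactly when every hub is negligible in that norm. At the other extreme, one dominant hub gives a Gaussian law. Scale-free networks with exponent $\gamma\in(3,4)$ fall into a continuum of other universality classes, with fluctuations of order $n^{-(\gamma-2)/(\gamma-1)}$. One explicit Gaussian matrix reproduces the limit in all these regimes, which gives a test of the embedding dimension that adapts to the degree distribution. The proof turns the Green function of the growing graph into an exact matrix martingale.
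\end{abstract}

\textit{Running title}: Edge limit laws

\section{Introduction}

Large networks are commonly summarized by embedding their nodes with a few eigenvectors. Most such networks are sparse, and their degrees range over several orders of magnitude. The leading eigenvectors of the adjacency matrix $A$ then describe the hubs rather than the latent structure, so one first normalizes by the diagonal matrix $D$ of degrees. Fan et al.\ \cite{FFLYY} introduced a family of generalized Laplacian matrices that includes
\[
(D+\tau I)^{-\alpha}A(D+\tau I)^{-\alpha},
\]
and proved central limit theorems for their spiked eigenvalues and eigenvectors. Their theory needs average degree $\gg(\log n)^8$ and spikes far above the noise level. They single out rank inference under severe degree heterogeneity as an application and leave it for future work. A calibrated eigenvalue test of the rank rests on the answer to one question: \textit{how is the largest noise eigenvalue distributed in a sparse network with hubs?}

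Much is known when the expected degrees are comparable. For the adjacency matrix of an Erd\H os--R\'enyi graph, the Tracy--Widom law holds at degrees $\gg n^{1/3}$ \cite{LS18}; see \cite{LZ} for inhomogeneous variances and \cite{BS,Lei} for tests in dense block models. At smaller polynomial degrees the fluctuations are Gaussian \cite{HLY,HK}, and the Tracy--Widom law returns after a random shift is removed \cite{HY}. Below logarithmic degree the extreme eigenvalues are governed by individual nodes \cite{ADK}. For random regular graphs, the Tracy--Widom law holds at fixed degree \cite{HMY}. The subsampling test of \cite{HYF} avoids the spectral edge but assumes mild heterogeneity.

For normalized matrices at bounded degree, the results we know concern first-order behavior. Regularization restores concentration \cite{LLV}. Dall'Amico et al.\ \cite{DCT} argued heuristically that with $\alpha=1/2$ and $\tau=d-1$, where $d$ is the branching rate of the network, the noise eigenvalues end at $d^{-1/2}$. Their argument goes through the Bethe Hessian of \cite{SKZ}. For block models with equal expected degrees, the outliers of the Bethe Hessian were counted in \cite{SZ,DMa}, with a logarithmically small margin at the edge, and their eigenvectors were identified in \cite{DMb}. The non-backtracking spectrum with bounded degree corrections was treated in \cite{GLM}.

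This paper answers the question for the normalization of \cite{DCT}. Let $\phi$ be the Perron vector of the mean matrix, whose entries are comparable to the normalized expected degrees. We prove that the largest noise eigenvalues fluctuate around $d^{-1/2}$ on the relative scale $\|\phi\|_3/\|\phi\|_1$, and that their joint limit depends only on the limit of the ordered entries of $\phi/\|\phi\|_3$.

Three consequences stand out. First, edge universality has a \textit{necessary and sufficient} condition of Lindeberg type: the limit is the Airy process if and only if $\|\phi\|_\infty/\|\phi\|_3\to0$. Second, scale-free networks have a \textit{phase transition at degree exponent four}, below which both the size and the law of the fluctuations change. Third, in balanced models the null law can be \textit{simulated from the observed degrees}, without knowing which regime applies.

The classification parallels that of critical random graphs. There, $\ell^3$ sequences index the entrance boundary of the multiplicative coalescent \cite{AL}, and exponents in $(3,4)$ give new scaling limits \cite{BHL}. In the complex case, deformations of the Airy kernel with finitely many or summable parameters are known from exact formulas \cite{BP}. Our methods owe ideas to stochastic characteristics for resolvents \cite{vSW,AH}, Lindeberg replacement \cite{TV}, and the interpolation of deformed Wigner matrices \cite{LS15}. The edgewise form of the Bethe Hessian underlies the weighted Ihara formula \cite{WF}. Bernoulli flows have also been used for adjacency matrices of diverging degree; see the account in \cite{BCHHK}.

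Section 2 describes the model and Section 3 states the results. Section 4 explains the new ideas, Section 5 gives applications, and Section 6 lists what remains open. The Supplementary Material contains all proofs.

\section{Model setting}

Let $P$ be a deterministic symmetric $n\times n$ matrix with entries in $(0,1)$. The matrix $A$ is symmetric with zero diagonal, and its entries $A_{ab}$, $a<b$, are independent Bernoulli$(P_{ab})$ variables. Let $D=\diag(D_1,\dots,D_n)$ hold its row sums.

\begin{definition}
For $\tau>0$, the regularized Laplacian is $X_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. Let $d$ be the largest eigenvalue of $P$ and $\phi$ its positive unit eigenvector. Put
\[
\ell=\|\phi\|_3,\qquad \varsigma=\|\phi\|_3/\|\phi\|_1 .
\]
The \emph{hub profile} $\beta^{(n)}$ is the decreasing rearrangement of $\phi/\ell$, padded with zeros. The \emph{embedding dimension} $K_0$ is the number of eigenvalues of $P$ above the Kesten--Stigum threshold $\sqrt d$.
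\end{definition}

H\"older's inequality gives $\|\phi\|_1\ge\ell^{-3}$, so $\varsigma\le\ell^4$. For constant $\phi$ we have $\ell=n^{-1/6}$ and $\varsigma=n^{-2/3}$.

\begin{example}[DCMM model]\label{ex}
In the degree-corrected mixed membership model, $P_{ab}=\vartheta_a\vartheta_b\,\pi_a^TQ\pi_b$ with probability vectors $\pi_a$. If the entries of $Q$ lie between positive constants, then $d\asymp\|\vartheta\|_2^2$ and $\phi_a\asymp\vartheta_a/\|\vartheta\|_2$.
\end{example}

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ is the Schatten norm, and $\preceq$ is the semidefinite order. Products, powers and inequalities of vectors are entrywise. The letter $W$ denotes a GOE matrix of the size required by the context, with variance one off the diagonal and two on it. Constants $c,C>0$ may change between occurrences. ``With high probability'' (w.h.p.) means with probability tending to one.

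\section{Edge limit laws for latent embeddings}

\subsection{Technical conditions and preparation}

\begin{assumption}\label{ass}
There are constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] (Low rank) $\operatorname{rank}P\le C_0$, and $c_0\le P_{ab}/(d\phi_a\phi_b)\le C_0$ for all $a,b$.
\item[(ii)] (Sparsity) $1+c_0\le d\le n^{o(1)}$.
\item[(iii)] (Heterogeneity) $n^{-C_0}\le\phi_a\le n^{-c_0}$ for all $a$.
\item[(iv)] (Eigengap) Every eigenvalue $\nu$ of $P$ satisfies $|\nu/\sqrt d-1|\ge c_0$.
\end{enumerate}
\end{assumption}

Condition (iii) places no restriction on the shape of the degree profile. It allows degrees as large as $n^{1/2-c_0}$ in a network of bounded average degree. Condition (iv) allows spikes of the same order as the noise, on either side of the threshold.

To describe the limits, equip
\[
\cB=\{\beta=(\beta_1\ge\beta_2\ge\dots\ge0):\ \|\beta\|_3\le1\}
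\]
with coordinatewise convergence. This space is compact. The set $\cB_0$ of finitely supported $\beta$ with $\|\beta\|_3=1$ is dense in it, since missing mass can be spread over many small coordinates. For $\beta\in\cB_0$, discard the zero coordinates and set
\begin{equation}\label{Gamma}
\Gamma(\beta)=\|\beta\|_2^2\,\diag(1/\beta_j)+\|\beta\|_1I-\|\beta\|_2W .
\end{equation}
Let $\Xi(\beta)$ be the law of its eigenvalues $\xi_1\le\xi_2\le\cdots$, padded with $+\infty$. Convergence in law of such sequences refers to $[-\infty,\infty]^{\mathbb N}$.

If $\beta$ has $N$ equal coordinates, then $\Gamma(\beta)=N^{1/6}(2\sqrt N-W)$. As $N\to\infty$, its ordered eigenvalues converge in law to a limit that we call the \textit{Airy law}. Under this law, $-\xi_1$ has the continuous Tracy--Widom distribution function $F_1$, and $\log(1-F_1(x))\sim-\frac23x^{3/2}$ as $x\to\infty$ \cite{RRV}. These are the only results on random matrices that we quote.

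Call $\wh d$ \textit{admissible} if $\wh d=d_*(1+o_P(\sqrt\varsigma))$ for some deterministic $d_*=d(1+o(\ell^2))$. The choice $\wh d=d$ is admissible, and $\wh d$ may also be computed from $A$.

\subsection{Main results}

The first theorem constructs the limits.

\begin{theorem}\label{t1}
The map $\Xi$ extends uniquely to a weakly continuous map on $\cB$. Under $\Xi(\beta)$, the variable $\xi_1$ is almost surely finite. With $\sz(\mu)=\mu^2-\sum_j\beta_j^4\mu^3/(1+\mu\beta_j)$, we have
\begin{equation}\label{growth}
\frac{2\sz'(\mu)^3}{\sz''(\mu)}\sum_j(\xi_j+\sz(\mu))^{-3}\to1\quad\text{in probability as }\mu\to\infty.
\end{equation}
Moreover, $\Xi(\beta)$ is the Airy law if and only if $\beta=0$.
\end{theorem}

The central result is that the edge of the regularized Laplacian follows these laws.

\begin{theorem}\label{t2}
Let Assumption \ref{ass} hold and let $\wh d$ be admissible. Let $\wh\delta_1\ge\wh\delta_2\ge\cdots$ be the eigenvalues of $X_{\wh d-1}$, and put
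\[
Z_j=\frac{2\wh d}{(\wh d-1)\,\varsigma}\,\big(1-\wh d^{\,1/2}\,\wh\delta_j\big).
\]
Then $Z_{K_0}\to-\infty$ in probability. If $\beta^{(n)}\to\beta$, then $(Z_{K_0+j})_{j\ge1}$ converges in law to $\Xi(\beta)$.
\end{theorem}

Since $\cB$ is compact, this describes every subsequential limit. One dominant hub gives $Z_{K_0+1}\to\mathcal N(2,2)$, and $N$ equal dominant hubs give the spectrum of a shifted and rescaled $N\times N$ GOE matrix.

\begin{corollary}\label{c1}
In Theorem \ref{t2}, the sequence $(Z_{K_0+j})_{j\ge1}$ converges to the Airy law if and only if $\|\phi\|_\infty/\|\phi\|_3\to0$.
\end{corollary}

\begin{corollary}[Scale-free networks]\label{c2}
In Example \ref{ex}, let Assumption \ref{ass} hold and let $\vartheta_j\asymp n^{-1/2}(n/j)^{1/(\gamma-1)}$ with $\gamma>3$.
\begin{enumerate}
\item[(i)] For $\gamma\ge4$ the limit is the Airy law. Here $\varsigma\asymp n^{-2/3}$ if $\gamma>4$, and $\varsigma\asymp n^{-2/3}(\log n)^{1/3}$ if $\gamma=4$.
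\item[(ii)] For $3<\gamma<4$ we have $\varsigma\asymp n^{-(\gamma-2)/(\gamma-1)}$. Every subsequential limit satisfies
\[
\sum_j(\xi_j+z)^{-3}\asymp z^{(\gamma-1)/(\gamma-2)-3}
\]
with probability tending to one as $z\to\infty$. Hence different $\gamma$ give different laws, and none is an affine image of the Airy law.
\end{enumerate}
\end{corollary}

Finally, the unknown quantities can be estimated. Let $w=P\one$. Call the model \textit{balanced} if $w=(1+o(1))\|w\|_2\,\phi$ uniformly in the entries and $\|w\|_2^2/\|w\|_1=d(1+o(\ell^2))$. This holds whenever $w$ is proportional to $\phi$, and in particular whenever $P$ has rank one. Put $M_q=\sum_a(D_a)_q$, where $(k)_q=k(k-1)\cdots(k-q+1)$.

\begin{theorem}\label{t3}
Let Assumption \ref{ass} hold in a balanced model. Then $\wh d=M_2/M_1$ is admissible. Define $\wh Z_j$ as $Z_j$ with $\varsigma$ replaced by $M_3^{1/3}/M_1$, and let $\wh\beta$ be the decreasing rearrangement of the numbers $((D_a)_3/M_3)^{1/3}$. Then $\wh Z_{K_0}\to-\infty$ in probability. Moreover, the L\'evy distance between the law of $\wh Z_{K_0+1}$ and the conditional law of $\lambda_{\min}(\Gamma(\wh\beta))$ given $A$ tends to zero in probability.
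\end{theorem}

\section{Technical innovations}

Expansions in $D-\E D$, as used in \cite{FFLYY}, have no small parameter at bounded degree. We instead use the dependence between $D$ and $A$. The chosen normalization reduces the problem to the Bethe Hessian, whose inverse $G$ has unit diagonal on \textit{every} forest. Adding an edge changes $G$ by a matrix of rank two. The nonlinear part of this change involves only the deviation of $G$ from the identity on the two endpoints (Lemma \ref{l1}).

We reveal the edges one at a time and add a feedback term that makes $G$ an exact positive definite martingale. For an explicit deterministic diagonal matrix $\Psi$, all power sums $\tr(\Psi G)^q$ with $q\ge3$ are then \textit{approximately conserved}. Initially they are essentially $\|\phi\|_q^q$. This conservation law carries the hub profile to the spectral edge.

The last fraction $n^{-\varepsilon}$ of the edges can be replaced by Gaussian noise, which leaves a deformed GOE matrix. Its edge statistics are smooth symmetric functions of the deformation. Their Taylor expansion shows that small coordinates act only through their sums of squares and cubes. This gives both the family $\Xi$ and its continuity.

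\section{Applications}

\subsection{Inference on the embedding dimension}

To test $K_0=k$ against $K_0>k$ in a balanced model, simulate $\lambda_{\min}(\Gamma(\wh\beta))$ and reject when $\wh Z_{k+1}$ falls below a lower quantile. By Theorem \ref{t3} the power tends to one. The level is asymptotically exact when the limit laws are continuous, as the Tracy--Widom law is. In general, lowering the critical value by any fixed positive amount gives an asymptotically valid test. No estimate of the memberships or of a tail exponent is needed.

\subsection{Counting with the Bethe Hessian}

The estimator of \cite{SKZ,DCT} counts the eigenvalues $\wh\delta_j$ above $\wh d^{\,-1/2}$. Simulations reported in \cite{DMa} suggested that it overcounts with nonvanishing probability. Corollary \ref{c1} confirms this: when hubs are negligible, the count equals $K_0$ with limiting probability $F_1(0)\approx0.83$.

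\section{Discussions}

The theory does not cover exponents $\gamma\le3$, polynomially growing $d$, or spikes at the threshold. It concerns one normalization and makes no claim about other pairs $(\alpha,\tau)$. Theorem \ref{t2} needs no balance condition, but we construct an estimator of $d$ only under balance. We also do not prove that the law of $\xi_1$ alone is continuous for every $\beta$, or that it determines $\beta$.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\noindent Section A reformulates the problem, and Section B states the estimates we need. Section C derives the theorems from them. Section D proves the estimates.

\section{Main result for the rescaled model}

For a pair $e=\{a,b\}$ of distinct nodes, let $\sigma_e=\be_a\be_b^T+\be_b\be_a^T$ and $\Delta_e(w)=(w^2\sigma_e^2-w\sigma_e)/(1-w^2)$. For $0<t<1$, the Bethe Hessian is
\[
H(t)=I+\sum_{e\text{ an edge}}\Delta_e(t)=\frac{D+(t^{-2}-1)I-t^{-1}A}{t^{-2}-1}.
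\]
With $\Phi=\diag(\phi)$, its centered and rescaled version is
\[
\cA(t,x)=\ell^{-1}\Phi^{-1/2}\big(H(t)+tP+x\varsigma I\big)\Phi^{-1/2}.
\]
Scalars added to matrices stand for multiples of $I$.

\begin{theorem}\label{t4}
Let Assumption \ref{ass} hold and $\beta^{(n)}\to\beta$. Let $t$ be deterministic with $t^2d=1+o(\ell^2)$.
\begin{enumerate}
\item[(i)] For each fixed real $x$, the eigenvalues of $\cA(t,x)-x$ converge in law to $\Xi(\beta)$.
\item[(ii)] Let $\eta=O_P(1)$ satisfy $\cA(t,0)+\eta\succeq I$, and put $\cK=(\cA(t,0)+\eta)^{-1}$. Let $v_1,v_2$ be deterministic, with $\|v_i\|_2\le1$ and $v_i^T\Phi v_i\le n^{o(1)}\ell^2$. Then $\check v_i=(\ell\Phi)^{-1/2}v_i$ satisfy $\|\cK\check v_i\|_2=o_P(1)$ and $\check v_1^T\cK\check v_2=v_1^Tv_2+o_P(1)$.
\end{enumerate}
\end{theorem}

\section{Preliminary estimates and local laws}

\subsection{Some preliminary estimates}

\begin{lemma}\label{l1}
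Let $G$ be positive definite, $E_a=G_{aa}-1$, and $\mathsf d_e(w)=(1-wG_{ab})^2-w^2E_aE_b$. If $0\le w<1$ and $\mathsf d_e>0$ on $[0,w]$, then $G^{-1}+\Delta_e(w)$ is positive definite with inverse $G+GT_e(w)G$, where
\[
T_e(w)=\frac{w(1-wG_{ab})\sigma_e+w^2E_b\,\be_a\be_a^T+w^2E_a\,\be_b\be_b^T}{\mathsf d_e(w)}.
\]
\end{lemma}

An \textit{observable} is a function $\cF(M)=F(\tr f_1(M),\dots,\tr f_k(M))$ of a symmetric matrix. Here $F$ is smooth and bounded with bounded derivatives. Each $f_i$ is smooth, constant near $-\infty$, and zero near $+\infty$.

\begin{lemma}\label{l2}
(i) Suppose that the spectra of $M_n$ and $M_n'$ converge in law, and that $\E\cF(M_n)-\E\cF(M'_n)\to0$ for all observables. Then the limits agree.

(ii) Given $\cF$ and a sufficiently large $\eta$, there is a smooth $\cF_\eta$ such that $\cF(M)=\cF_\eta((M+\eta)^{-1})$ whenever $M+\eta$ is positive definite. Its derivatives of orders one to four, in directions of unit trace norm, are at most $C\eta^C$, uniformly in the dimension.
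\end{lemma}

If $\cK^{-1}=\cG^{-1}+R$ for symmetric matrices, the resolvent identity gives
\begin{equation}\label{res}
\|\cK v\|_2\le(1+\|\cK\|\|R\|)\|\cG v\|_2,\qquad |v^T(\cK-\cG)v'|\le\|R\|\,\|\cG v\|_2\|\cK v'\|_2 .
\end{equation}

\subsection{Local law for the Gaussian model}

\begin{proposition}\label{p1}
Let $V$ be positive definite with $\vr=1-\tr V^2>0$. Let $\ell_0\ge\|V\|_3$ and $\zeta=\ell_0^2/\vr$, and fix vectors $v,v'$. With probability at least $1-C\exp(-c\zeta^{-1/2})$, there is a real $z=O(\ell_0\zeta^{1/4})$ such that $\cG=(V^{-1}+\tr V+z-W)^{-1}$ is positive definite and
\begin{gather*}
\tr\cG=\tr V+O(\zeta^{3/4}\vr^{-1/2}),\\
\tr\cG^2=(1+O(\zeta^{1/4}))\,\vr^{-1}\tr V^2,\qquad \tr\cG^3=(1+O(\zeta^{1/4}))\,\vr^{-3}\tr V^3,\\
\|\cG v\|_2^2\le2\vr^{-1}\|Vv\|_2^2,\qquad |v^T(\cG-V)v'|\le C\zeta^{-1/4}\vr^{-1/2}\|Vv\|_2\|Vv'\|_2 .
\end{gather*}
All constants are absolute.
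\end{proposition}

For a finite vector $\mathbf c\ge0$, discard its zero coordinates and put $\mathcal Y(\mathbf c)=\diag(1/c_i)+\|\mathbf c\|_1-W$. Thus $\Gamma(\beta)=\|\beta\|_2\,\mathcal Y(\beta/\|\beta\|_2)$. In statements about this Gaussian model, $\ell$ is a free scale.

\begin{proposition}\label{p2}
Fix an observable, let $\ell\le1/10$, and put $\cV(\mathbf c)=\E\cF(\mathcal Y(\mathbf c)/\ell)$. Suppose that
\begin{equation}\label{class}
\big|\|\mathbf c\|_2^2-1\big|\le\ell^2/100,\qquad \ell^3/2\le\|\mathbf c\|_3^3\le2\ell^3 .
\end{equation}
There are numbers $a_2(\mathbf c)=O(\ell^{-2})$ and $a_3(\mathbf c)=O(\ell^{-3})$ such that, for every $i$,
\[
\partial_{c_i}\cV(\mathbf c)=2a_2(\mathbf c)c_i+3a_3(\mathbf c)c_i^2+O(c_i^3/\ell^4).
\]
The constants depend only on $\cF$.
\end{proposition}

\subsection{Local law for the graph}

Fix $t$ and $x$ as in Theorem \ref{t4}. Choose a small constant $\varepsilon>0$ and then a much smaller $\delta>0$. Set
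\[
s=n^{-\varepsilon},\qquad L=n^{\varepsilon^2}.
\]
We write $f\prec g$ for $f\le Cn^{C\delta}g$, which absorbs powers of $d$ and $\log n$. Constants in exponents, as in $L^C$, never depend on $\varepsilon$ or $\delta$. Note that $\ell\le n^{-c_0/3}$. For vectors put $\av f=\sum_a\phi_af_a$ and $\|f\|_\phi^2=\av{f^2}$. For matrices put $\wt X=\Phi^{1/2}X\Phi^{1/2}$.

\textit{The graph process.} For $u\in[0,1]$ let
\[
S(u)=\frac{t^2P-s\phi\phi^T}{1-s}\ \ (u<1-s),\qquad S(u)=\phi\phi^T\ \ (u\ge1-s),\qquad \bar S_u=\int_0^uS .
\]
Give each pair $e=\{a,b\}$ an independent Poisson clock of rate $t^{-2}S_{ab}(u)$. For $u<1-s$, increase this rate by $(-\log(1-P_{ab})-P_{ab})/(1-s)$. A pair becomes an edge at its first ring, so the graph at time one has the right law. Define
\[
H_u=I+\sum_{e\text{ an edge at time }u}\Delta_e(t)+t^{-1}\bar S_u,\qquad\text{so that }H_1=H(t)+tP .
\]
By the Bernstein and Markov inequalities, w.h.p.
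\begin{equation}\label{edges}
\max_a(A\phi)_a\le n^\delta\ell,\qquad \phi^TA\phi\le n^\delta .
\end{equation}

\textit{The martingale.} Fix $\kappa\in(0,1/100)$ with $t(1+100\kappa)<1$. Call $e$ \textit{regular} for $G$ if $|G_{ab}|\le1+\kappa$ and $|E_aE_b|\le\kappa^2$. Choose a locally Lipschitz function $\chi_e(G)\in[0,1]$ that equals one on regular pairs and vanishes unless $|G_{ab}|\le1+2\kappa$ and $|E_aE_b|\le4\kappa^2$. On its support, $\mathsf d_e\ge c$ on $[0,t]$.

Accept the first ring of $e$ with probability $\chi_e(G_{u-})$, and ignore its later rings. Let $\lambda_e$ be the resulting rate of acceptance. Write $T_e=T_e(t)$ and define
\begin{equation}\label{flow}
G_u^{-1}=I+\diag(m)+\sum_{e\text{ accepted by time }u}\Delta_e(t)+\int_0^u\sum_e\lambda_eT_e .
\end{equation}
Between rings, $G$ solves the locally Lipschitz equation $\dot G=-\sum_e\lambda_eJ_e$, where $J_e=GT_eG$. By Lemma \ref{l1}, it jumps by $J_e$ at rate $\lambda_e$. So $G$ is a positive definite local martingale as long as it stays bounded. We use two runs, each up to a final time $u_*$:
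\begin{align*}
\text{long run:}&\quad m=x\varsigma\one+L\phi/\ell,&& u_*=1,&&\vr_u=1-u+\textstyle\sum_a\phi_a^2\min(1,L\phi_a/\ell);\\
\text{short run:}&\quad m=x\varsigma(I-\bar S_{1-s})^{-1}\one,&& u_*=1-s,&&\vr_u=1-u .
\end{align*}
In either run, define the deterministic quantities
\begin{gather*}
h=G_0^2\phi,\qquad \psi_u=\phi-\bar S_uh,\qquad\Psi=\diag(\psi_u),\\
\ell_0=\|G_0\phi\|_3,\qquad\zeta_u=\ell_0^2/\vr_u,\qquad\fe^2=\av{m^2}+\ell_0^3/\vr_{u_*}.
\end{gather*}

\begin{lemma}\label{l3}
In both runs, $\av h=1+o(1)$, $\psi_u\asymp\vr_u\phi$, $\ell/(2L)\le\ell_0\le2\ell$, $\zeta_u\le CL^{-2/3}$ and $\fe^2\le CL^2\ell$. In the long run, $\ell^2\le\vr_1\le L\ell^2$. In the short run,
\begin{gather*}
\|m\|_\infty=o(1),\qquad\av{m^2}\le C\ell^5/s^2,\qquad\av m=(x+o(1))\ell/s,\\
\av h=1+o(\ell^2),\qquad\psi_{1-s}=(s+o(\ell^2))\phi .
\end{gather*}
\end{lemma}

It follows that, for fixed $C,p>0$,
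\begin{equation}\label{small}
L^C\ell\le\zeta_u^{1/3},\qquad n^{C\delta}\le\zeta_u^{-1/100},\qquad\int_0^u\zeta^p/\vr\le C_p\zeta_u^p .
\end{equation}
Let $g_a=G\be_a$, and put
\[
Y_a=g_a^T\Psi g_a\asymp\vr\|g_a\|_\phi^2,\qquad N_a=\av{g_a^4},\qquad\Omega_a=Y_a+N_a .
\]
The initial value of the vector $E$ is $E^0=-m+O(m^2)$. Let $\Pi$ be the set of all vectors $\phi_a^{-1}S(u)\be_a$ with $u\in[0,1]$. It contains $\phi$, and each of its members is $\asymp\phi$.

\begin{proposition}\label{p3}
Fix an integer $q\ge3$, and let $\delta$ be small in terms of $\varepsilon$ and $q$. In either run, w.h.p.\ no first ring is rejected and the following hold for all $u\le u_*$.
\begin{enumerate}
\item[(i)] $G$ is positive definite, $\max_aG_{aa}\le C$, and $\av{E^2}\prec\fe^2$.
\item[(ii)] $\av\Omega\prec1$, $\av{\Omega^2}\prec\ell_0^3$, and $\max_a\Omega_a\prec\ell_0$.
\item[(iii)] $\pi^TY=(1+O(\zeta^{5/4}))\pi^Th$ and $\pi^T(E-E^0)=O(\ell_0\zeta^{1/4}/\vr)$ for all $\pi\in\Pi$.
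\item[(iv)] $\tr(\Psi G)^p=\|G_0\phi\|_p^p+o(\ell_0^p)$ for integers $3\le p\le q$.
\item[(v)] $\Phi^{-1/2}\big(G^{-1}-H_u-\diag(m+\bar S_uE^0)\big)\Phi^{-1/2}=R_1+R_2$, where $\|R_1\|+\|R_2\|\le L^C\ell$ and $\|R_2\|_2\prec1$. In the short run, $\|R_1\|=o(\ell)$.
\end{enumerate}
For any fixed deterministic $v$, the bound $v^TG\Psi Gv\prec v^T\Phi v$ also holds for all $u\le u_*$ w.h.p.
\end{proposition}

When (i) holds, the entries of $T_e$ satisfy $|T_{ab}|\le Ct$ and $|T_{aa}|\le Ct^2|E_b|$ whenever $\lambda_e>0$. Also $t^2\lambda_e\le C\phi_a\phi_b$. Hence, for every matrix $Z$,
\begin{equation}\label{var}
\sum_e\lambda_e(\tr T_eZ)^2\le C\|\wt Z\|_2^2+C\av{E^2}\sum_a\phi_aZ_{aa}^2 .
\end{equation}

\section{Proofs of Theorems \ref{t1}--\ref{t4} and Corollaries \ref{c1}--\ref{c2}}

\subsection{Proof of Theorem \ref{t1}}

\textit{Change of scale.} Fix $\beta\in\cB_0$ and $\ell$ with $\vr=\ell^2\|\beta\|_2^2<1$. Let $\mathbf c$ consist of $\ell\beta$ and $N$ further coordinates equal to $\epsilon=\sqrt{(1-\vr)/N}$. We claim that
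\begin{equation}\label{dust}
\cV(\mathbf c)\to\E\cF(\Gamma(\beta))\quad\text{as }N\to\infty .
\end{equation}
Apply Proposition \ref{p1} to the block of added coordinates, with $V=\epsilon I$. Here $\zeta\to0$. So in probability $z\to0$, $\|\cG\|\to0$, $\tr\cG-N\epsilon\to0$ and $\tr\cG^2\to(1-\vr)/\vr$. For fixed $y$, this block of $\mathcal Y(\mathbf c)-y$ equals $\cG^{-1}+\ell\|\beta\|_1-y-z$, and is positive definite w.h.p.

Let $U$ be the off-diagonal block of $W$, which is independent of $\cG$. By the central limit theorem, $U^T\cG U-\tr\cG$ converges in law to $\sqrt{(1-\vr)/\vr}$ times a GOE matrix. Also $U^T\cG^2U\to(1-\vr)/\vr$. The Schur complement of the block therefore converges in law, jointly in $y$, to
\[
\diag\big(1/(\ell\beta_j)\big)+(\ell\|\beta\|_1-y)/\vr-\vr^{-1/2}W=(\ell\,\Gamma(\beta)-y)/\vr .
\]
Counting negative eigenvalues shows that the spectrum of $\mathcal Y(\mathbf c)/\ell$ converges in law to that of $\Gamma(\beta)$, with the other eigenvalues tending to $+\infty$. This proves \eqref{dust}.

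\textit{Continuity.} For $\beta,\beta'\in\cB_0$, put $\beta(\theta)^3=(1-\theta)\beta^3+\theta\beta'^3$. Choose $\ell\le1/10$ with $\ell^2\|\beta(\theta)\|_2^2\le1/2$ on $[0,1]$, and form $\mathbf c(\theta)$ as above. For large $N$, \eqref{class} holds along this path. The sum of squares is constant. As $N\to\infty$, the total variation of the sum of cubes tends to zero, and so does that of $N\epsilon^4$. Integrating Proposition \ref{p2} and using \eqref{dust} gives
\begin{equation}\label{lip}
|\E\cF(\Gamma(\beta))-\E\cF(\Gamma(\beta'))|\le C_\cF\sum_j|\beta_j^4-\beta_j'^4| .
\end{equation}
Since $\beta_j^4\le j^{-4/3}$, the sum on the right metrizes $\cB$. Lemma \ref{l2}(i) and compactness now give the unique continuous extension.

We record a consequence for later use. Let $\mathbf c$ be a sequence of nonincreasing vectors. Then
\begin{equation}\label{conseq}
\begin{gathered}
\text{if }\|\mathbf c\|_3\to0,\quad\|\mathbf c\|_2^2=1+o(\|\mathbf c\|_3^2)\quad\text{and}\quad\mathbf c/\|\mathbf c\|_3\to\beta,\\
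\text{the spectrum of }\mathcal Y(\mathbf c)/\|\mathbf c\|_3\text{ converges in law to }\Xi(\beta).
\end{gathered}
\end{equation}
Indeed, take $\ell=\|\mathbf c\|_3/\|\mathbf c\|_2$. By Proposition \ref{p2}, scaling $\mathbf c$ to $\mathbf c/\|\mathbf c\|_2$ changes $\cV$ by $o(1)$. After this scaling the matrix is $\Gamma(\mathbf c/\|\mathbf c\|_3)$.

\textit{Proof of \eqref{growth}.} For $\beta\in\cB_0$,
\[
\sz=\sum_j\frac{\beta_j^3\mu^2}{1+\mu\beta_j},\qquad \sz'=\sum_j\Big(\beta_j^2-\frac{\beta_j^2}{(1+\mu\beta_j)^2}\Big),\qquad\sz''=\sum_j\frac{2\beta_j^3}{(1+\mu\beta_j)^3}.
\]
Apply Proposition \ref{p1} with $V=\ell\diag(\beta_j/(1+\mu\beta_j))$, where $\ell=1/\|\beta\|_2$. Then $\vr=\ell^2\sz'$, $\tr V^3=\ell^3\sz''/2$ and $\cG^{-1}=\ell(\Gamma(\beta)+\sz)+z$. For $\mu\ge1$ we have $\sz'\ge\max(1/2,\mu\sz'')$, so $\zeta\le C\mu^{-2/3}$. Also $|z|\|\cG\|\le C\zeta^{5/4}$. Hence, with probability at least $1-C\exp(-c\mu^{1/3})$, we have $\xi_1>-\sz$ and $\sum_j(\xi_j+\sz)^{-2}\le C$, and the left side of \eqref{growth} is $1+O(\mu^{-1/6})$.

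The bound on the sum of squares makes the sum of cubes a continuous function of the ordered sequence. Also $\sz,\sz',\sz''$ are continuous on $\cB$, and $\sz''>0$ there. So these conclusions pass to every $\beta\in\cB$. They give \eqref{growth} and the finiteness of $\xi_1$.

\textit{The Airy case.} Equal coordinates show that $\Xi(0)$ is the Airy law. Conversely, suppose $\Xi(\beta)=\Xi(0)$, and let $\mu(z)$ be the inverse function of $\sz$. Since $-\mu''=\sz''/\sz'^3$, \eqref{growth} gives $\mu''(z)\sim(\sqrt z)''$.

If $\sz'(\infty)=\infty$, two integrations give $\mu(z)\sim\sqrt z$. As $\sz(\mu)/\mu^2\to1-\|\beta\|_3^3$, this forces $\beta=0$. If $\sz'(\infty)<\infty$, then $\|\beta\|_3=1$ and $\|\beta\|_2<\infty$. Gaussian concentration, applied to \eqref{Gamma} along normalized truncations of $\beta$, shows that $\xi_1$ has sub-Gaussian tails. This contradicts the tail of $F_1$. \qed

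\subsection{Proof of Theorem \ref{t4}}

For $u\ge1-s$, and $W$ independent of the graph, put
\[
H_u^W=H_u+x\varsigma I+(1-u)\|\phi\|_1\Phi-\sqrt{1-u}\,\Phi^{1/2}W\Phi^{1/2}.
\]

\textit{Step 1: the limit at time $1-s$.} Use the short run at its final time, and set $V=(\wt G^{-1}-R_2)^{-1}$. Proposition \ref{p3}(iv) gives $\|\wt G\|_3\le C\ell/s$. Hence $V$ is positive definite, and
\[
\|V-\wt G\|_1\le2\|\wt G\|_4^2\|R_2\|_2\prec\ell^2/s^2 .
\]
Note that $\av Y=\tr(\Phi G\Psi G)$. Lemma \ref{l3} and Proposition \ref{p3}(iii), (iv) therefore yield, in probability,
\begin{gather*}
s\tr V=s\|\phi\|_1-x\ell+o(\ell),\qquad s\tr V^2=1+o(\ell^2/s),\\
s^q\tr V^q=\|\phi\|_q^q+o(\ell^q)\qquad(q\ge3).
\end{gather*}
The last relation holds for every $q$, because the process does not depend on $\delta$. The power sums of orders $q\ge4$ are continuous on $\cB$ and separate its points. So the vector $\mathbf c$ of eigenvalues of $\sqrt s\,V$ satisfies the hypotheses of \eqref{conseq} in probability, with $\|\mathbf c\|_3\sim\ell/\sqrt s$.

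We have $m+\bar S_{1-s}E^0=x\varsigma\one+O(\av{m^2})\phi$. So Proposition \ref{p3}(v) gives, in operator norm,
\[
\Phi^{-1/2}H^W_{1-s}\Phi^{-1/2}=V^{-1}+s\tr V-\sqrt s\,W+x\ell+o_P(\ell).
\]
Given $V$, the first three terms have the same spectral law as $\sqrt s\,\mathcal Y(\mathbf c)$. Thus the spectrum of $\ell^{-1}\Phi^{-1/2}H^W_{1-s}\Phi^{-1/2}-x$ converges to $\Xi(\beta)$.

Fix an observable and put $\cF^\circ(H)=\cF(\ell^{-1}\Phi^{-1/2}H\Phi^{-1/2})$. Consider the bounded process $\E_W\cF^\circ(H_u^W)$ on $[1-s,1]$. Stop it when \eqref{edges} fails for the current graph or a conclusion of Proposition \ref{p3} fails for the long run. We show that its drift is at most $L^C$ in absolute value. Since $sL^C\to0$, Lemma \ref{l2}(i) then proves part (i).

\textit{Step 2: the resolvent of $H_u^W$.} We have $\psi_u=\psi_1+(1-u)\av h\phi$, $\av Y=(1+O(\zeta_u))\av h$, and $\zeta_u\vr_u=\ell_0^2=o(\vr_1)$. These imply
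\[
1/\tr\wt G^2-(1-u)\asymp\vr_1 .
\]
Apply Proposition \ref{p1} to $V=\sqrt{1-u}\,\wt G$. Its parameter $\vr$ is of order $\vr_1/\vr_u$. We bound $\|V\|_3$ by $C\ell_0/\sqrt{\vr_u}$, so its parameter $\zeta$ is of order $\zeta_1$. The matrix $\sqrt{1-u}\,\cG^{-1}$ differs from $\Phi^{-1/2}H_u^W\Phi^{-1/2}$ by at most $L^C\ell$ in norm. This follows from Proposition \ref{p3}(iii), (v) and
\[
L\phi/\ell+\bar S_uE^0+(1-u)\av{E^0}\phi=L\phi/\ell+t^2PE^0=O(L^2\ell)\,\phi .
\]
Let $\eta$ be a large fixed power of $L$. Put $K=(H_u^W+\eta\ell\Phi)^{-1}$ and $y=Y/\ell$. By \eqref{res}, a union bound and $\vr_1\ge\ell^2$, the matrix $K$ is positive definite and
\begin{equation}\label{Kb}
\ell\|K\be_a\|_\phi^2\le L^Cy_a,\qquad|K_{ab}-G_{ab}|\le L^C\sqrt{y_ay_b}\qquad\text{for all }a,b.
\end{equation}
The exceptional set of $W$ has probability smaller than every power of $1/n$. We can ignore it, since the first two derivatives of $\cF^\circ$ are always at most $n^C$.

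\textit{Step 3: the drift.} Let $\varphi_e(w)=\cF^\circ(H_u^W+\Delta_e(w))$, and let $\partial_a$ denote differentiation in the entry $(a,a)$. Since $\Delta_e(w)=-w\sigma_e+w^2\sigma_e^2+O(w^3)$, the drift is the $W$-expectation of
\begin{multline*}
\sum_e\frac{\phi_a\phi_b}{t^2}\Big[1_{\{e\text{ not an edge}\}}\big(\varphi_e(t)-\varphi_e(0)\big)-t\varphi_e'(0)-\frac{t^2}2\varphi_e''(0)\Big]\\
+\sum_a\phi_a^2\big((t^{-1}-1)\partial_a-\partial_a^2\big)\cF^\circ(H_u^W).
\end{multline*}
By Lemma \ref{l2}(ii) and \eqref{Kb}, every derivative displayed here is $O(L^C)$. So the last sum is $O(L^C)$. So is the contribution of any set of pairs whose total weight $\sum\phi_a\phi_b$ is at most $L^C$. By \eqref{edges}, the existing edges form such a set.

Put $k_a=|K_{aa}-1|+y_a\le L^C$, $p=\sqrt{y_ay_b}$ and $r=k_ak_b$. We have
\[
\av y\le C/\ell,\qquad\av{y^2}\prec\ell,\qquad\av{k^2}\le L^C\ell .
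\]
The pairs with $|K_{ab}|>1/4$ or $r>1/4$ have weight at most $C\sum\phi_a\phi_b(K_{ab}^4+r^2)\le L^C$.

For the remaining pairs, Lemma \ref{l1} applies to $K$ on $[0,t]$. Differentiate its formula for $T_e(w)$. The first three derivatives of $\ell\Phi^{1/2}KT_e(w)K\Phi^{1/2}$ have trace norms at most $L^C$ times
\[
p+r,\qquad p|K_{ab}|+r,\qquad pK_{ab}^2+(p+|K_{ab}|+r)r,
\]
respectively. Hence, on $[0,t]$,
\[
|\varphi_e'''|\le L^C\big[p^3+pG_{ab}^2+(p+|G_{ab}|+r)r\big].
\]
Sum with the weights $\phi_a\phi_b$. The first term gives $\av{y^{3/2}}^2\le\av y\av{y^2}\prec1$. The second gives at most $C\av{Y^2}/(\ell\vr_u)\prec1$. For the third, the weighted $L^2$ norms of $p$ and $G_{ab}$ are $O(1/\ell)$, and that of $r$ is at most $L^C\ell$. Taylor's theorem now bounds the drift by $L^C$, which proves (i).

\textit{Step 4: part (ii).} Use the long run with $x=0$. By Proposition \ref{p3}, $\|Gv_i\|_\phi^2\prec\ell^2/\vr$ w.h.p. The process $v_i^TGv_i$ is a nonnegative local martingale, so it is $\prec1$ w.h.p. Then $\|Gv_i\|_\infty\prec1$ by positivity. Stop when any of these bounds fails.

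By \eqref{var}, the variance rate of $v_1^TGv_2$ is $\prec\ell^4/\vr^2+L^2\ell^3/\vr$, whose integral tends to zero. Also $v_1^TG_0v_2=v_1^Tv_2+o(1)$. Finally, $(\ell\wt G_1)^{-1}$ differs from $\cK^{-1}$ by at most $L^C$ w.h.p., as in Step 2, and
\[
\|\ell\wt G_1\check v_i\|_2^2=\ell\|G_1v_i\|_\phi^2\prec\ell .
\]
Now apply \eqref{res}. \qed

\subsection{Proof of Theorem \ref{t2}}

By compactness we may assume $\beta^{(n)}\to\beta$. Put $r_*=\sqrt{d_*}$, $\cA=\cA(1/r_*,0)$ and $\eta=1+|\lambda_{\min}(\cA)|=O_P(1)$. Call a symmetric matrix \textit{negligible} if it lies between $\pm o_P(1)(\cA+\eta)$.

\textit{Removing the weights.} Let $\mathsf D=\Phi^{-1}/\|\phi\|_1-I$. For every fixed $x>0$, Theorem \ref{t4}(i) shows that $\lambda_{\min}(\cA\pm x\mathsf D)$ converges in law to $\xi_1$. Thus $\mp x\mathsf D\preceq\cA+O_P(1)$, with asymptotic tightness uniform in $x$. Letting $x\to\infty$ shows that $\mathsf D$ is negligible. Write
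\[
[M]=\ell^{-1}(d_*-1)^{-1}\Phi^{-1/2}M\Phi^{-1/2}.
\]
Then $[(d_*-1)\varsigma I]=I+\mathsf D$, so $[M]$ is negligible whenever $\|M\|=o_P(d\varsigma)$.

\textit{Random tuning.} Let $\mathcal H(r)=r^2-1+D-rA+(r-1/r)P$, so that $[\mathcal H(r)]=\frac{r^2-1}{d_*-1}\cA(1/r,0)$. Suppose $r=r_*(1+o_P(\sqrt\varsigma))$. Choose a deterministic $\Delta=o(r_*\sqrt\varsigma)$ with $r-r_*=o_P(\Delta)$.

Since $\|\mathcal H''\|\le C$, first-order Taylor remainders on $[r_*-\Delta,r_*+\Delta]$ are negligible. Since $\sqrt\varsigma\le\ell^2$, Theorem \ref{t4}(i) gives $[\mathcal H(r_*\pm\Delta)]\succeq-O_P(1)$. Therefore $\pm\Delta[\mathcal H'(r_*)]\preceq O_P(1)(\cA+\eta)$, and $[\mathcal H(r)]-\cA$ is negligible.

\textit{Restoring the mean.} Fix $x$, and define $r$ by
\[
1/r=\wh d^{\,-1/2}\Big(1-\frac{\wh d-1}{2\wh d}\,\varsigma x\Big).
\]
By Sylvester's law of inertia, $\#\{j:Z_j<x\}$ is the number of negative eigenvalues of $[D+\wh d-1-rA]$. Since $\wh d-r^2=-(x+o_P(1))(d_*-1)\varsigma$, this matrix equals
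\begin{equation}\label{inert}
\cA-x+R-(1+o_P(1))\check V\Sigma\check V^T
\end{equation}
with $R$ negligible. Here $P/r_*=V\Sigma V^T$ and $\check V=(\ell\Phi)^{-1/2}V$. For each nonzero eigenvalue $\nu$ of $P$, with unit eigenvector $v$, the matrix $V$ has a column $\min(1,|\nu|/r_*)^{1/2}v$, and $\Sigma$ has a diagonal entry $\operatorname{sgn}(\nu)\max(1,|\nu|/r_*)$.

The eigenvalue equation gives $|\nu v_a|\le Cd\phi_a$. So each column $v'$ of $V$ has $v'^T\Phi v'\le C\sqrt d\,\ell^2$, and Theorem \ref{t4}(ii) applies. Its conclusions persist for
\[
\cK'=(\cA+\eta+R)^{-1}=\cK^{1/2}(I+o_P(1))\cK^{1/2},
\]
because $\|\cK\|\le1$ and $\|\cK^{1/2}\check V\|=O_P(1)$.

By Assumption \ref{ass}(iv), the diagonal matrix $\Sigma^{-1}-V^TV$ has bounded inverse. It has exactly $K_0$ more negative entries than $\Sigma$. Add $x+\eta$ to \eqref{inert}. By the inertia formula for Schur complements, the result has exactly $K_0$ negative eigenvalues w.h.p. By the Woodbury identity, its inverse is $\cK+o_P(1)$ in norm. So its $K_0$ negative eigenvalues tend to $-\infty$, and its $j$th positive eigenvalue approaches $\lambda_j(\cA)+\eta$ in the metric of $[-\infty,\infty]$.

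Apply this on finite grids of values of $x$. It shows that $Z_{K_0}\to-\infty$ and that $Z_{K_0+j}$ approaches $\lambda_j(\cA)$, both in probability. Theorem \ref{t4}(i) finishes the proof. \qed

\subsection{Proof of Theorem \ref{t3}}

We have $w\asymp d\|\phi\|_1\phi$ and $\max_bP_{ab}\le C\varsigma w_a$. Hence $\E M_q=(1+O(\varsigma))\|w\|_q^q$. The Efron--Stein inequality gives
\[
\operatorname{var}M_q\le C\sum_a(w_a+w_a^{2q-1}).
\]
Since $\|\phi\|_1\ge\ell^{-3}$, the relative variance is $O(\ell^2\varsigma)$ for $q=1,2$, and $o(1)$ for $q=3$. So $\wh d$ is admissible with $d_*=\|w\|_2^2/\|w\|_1$, and $M_3^{1/3}/M_1=(1+o_P(1))\varsigma$.

Also $\|w\|_3\ge c\ell^{-2}$, so Bernstein's inequality gives $\max_a|D_a-w_a|=o_P(\|w\|_3)$. Thus $\|\wh\beta-\beta^{(n)}\|_\infty=o_P(1)$. Along any subsequence with $\beta^{(n)}\to\beta$, Theorems \ref{t1} and \ref{t2} show that both laws converge to that of $\xi_1$ under $\Xi(\beta)$. \qed

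\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}

Corollary \ref{c1} follows from Theorems \ref{t1} and \ref{t2} and the compactness of $\cB$.

For Corollary \ref{c2}, the orders of $\varsigma\asymp\|\vartheta\|_3/\|\vartheta\|_1$ follow by summation. If $\gamma\ge4$, then $\beta^{(n)}\to0$. If $3<\gamma<4$, every limit point has $\beta_j\asymp j^{-1/(\gamma-1)}$, and $\|\beta\|_3=1$ by dominated convergence. So $\sz,\sz',\sz''$ have orders $\mu^{\gamma-2},\mu^{\gamma-3},\mu^{\gamma-4}$, and \eqref{growth} gives the stated exponent. For the Airy law the exponent is $-3/2$. \qed

\section{Proofs of propositions and key lemmas}

\subsection{Proof of Proposition \ref{p1}}

We may assume that $\zeta$ is small. Let $W_\theta$ be a symmetric Brownian motion with $W_1=W$. Define
\[
\cG_\theta^{-1}=V^{-1}-W_\theta+\int_0^\theta\tr\cG,\qquad\vr_\theta=1-\theta\tr V^2,\qquad\zeta_\theta=\ell_0^2/\vr_\theta .
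\]
It\^o's formula gives $\dd\cG=\cG\,\dd W\,\cG+\cG^3\dd\theta$. With $p_k=\tr\cG^k$, it follows that
\begin{align*}
\dd p_1&=\tr(\cG^2\dd W)+p_3\,\dd\theta,\\
\dd p_2&=2\tr(\cG^3\dd W)+(p_2^2+3p_4)\,\dd\theta,\\
\dd p_3&=3\tr(\cG^4\dd W)+(3p_2p_3+6p_5)\,\dd\theta,\\
\dd\|\cG v\|_2^2&=2v^T\cG^2\dd W\,\cG v+(p_2\|\cG v\|_2^2+3\|\cG^2v\|_2^2)\,\dd\theta .
\end{align*}
Stop when one of $\vr_\theta p_2$, $\vr_\theta^3p_3$, $\vr_\theta\|\cG v\|_2^2$, $\vr_\theta\|\cG v'\|_2^2$ has changed by a factor of two. Until then, $\cG$ is positive definite and $\|\cG\|_3\le2\ell_0/\vr_\theta$. Since $\int_0^\theta\vr^{-j-1}\le C_j\vr_\theta^{-j}$ for $j>0$, we have $\int_0^\theta\|\cG\|^2\le C\zeta_\theta$.

Each martingale below has quadratic variation at most some $Q_\theta$, a constant times a negative power of $\vr_\theta$. Apply the exponential martingale inequality on each dyadic range of $\vr_\theta$. Outside an event of probability $C\exp(-c\zeta^{-1/2})$, the martingale is at most $\zeta_\theta^{-1/4}Q_\theta^{1/2}$ for all $\theta$.

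The process $p_2(0)/p_2-\vr_\theta$ has drift $O(\vr_\theta p_4/p_2)$ and variance rate $O(\vr_\theta^2p_6/p_2^2)$. If $p_2(0)\ge1/2$, these integrate to $O(\vr_\theta\zeta_\theta^2)$ and $O(\vr_\theta^2\zeta_\theta^3)$. Otherwise $\vr_\theta\asymp1$, and both are $O(\|\cG\|^2)$. In either case
\[
p_2=(1+O(\zeta_\theta^{1/4}))\,p_2(0)/\vr_\theta,\qquad\int_0^\theta p_2=\log(1/\vr_\theta)+O(\zeta_\theta^{1/4}).
\]
The processes $\log p_3-3\int p_2$ and $\log\|\cG v\|_2^2-\int p_2$ have drift and variance rate $O(\|\cG\|^2)$. They therefore move by $O(\zeta_\theta^{1/4})$, and the stopping time is not reached.

The drift and variance rate of $p_1$ integrate to $O(\ell_0^3/\vr_\theta^2)$ and $O(\ell_0^4/\vr_\theta^3)$. So $p_1-p_1(0)=O(\zeta_\theta^{3/4}\vr_\theta^{-1/2})$. Its integral over $[0,1]$ is $z=O(\ell_0\zeta^{1/4})$. Finally, normalize $\|Vv\|_2=\|Vv'\|_2=1$. The drift and variance rate of $v^T\cG v'$ then integrate to $O(\ell_0/\vr)$ and $O(1/\vr)$. \qed

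\subsection{Proof of Proposition \ref{p2}}

Let $\mathbf c'$ be $\mathbf c$ with coordinate $i$ deleted. Consider $f(y_1,y_2)=\cV(\mathbf c',y_1,y_2)$ on $[0,2\ell]^2$. We prove that
\begin{equation}\label{smooth}
|\partial^\alpha f|\le C\ell^{-|\alpha|}\quad(|\alpha|\le4),\qquad\partial_2f(y_1,0)=0 .
\end{equation}
This suffices. Put $a_j(\mathbf c)=\partial_2^jf(c_i,0)/j!$, which does not depend on the choice of $i$. By symmetry and \eqref{smooth}, $\partial_1f(0,y_2)=0$, so $\partial_1\partial_2^2f(0,0)=0$. Thus $a_2(\mathbf c)$ differs from $\partial_1^2f(0,0)/2$ by $O(c_i^2/\ell^4)$, and $a_3(\mathbf c)$ differs from $\partial_1^3f(0,0)/6$ by $O(c_i/\ell^4)$. Taylor expansion of $\partial_1f(c_i,0)$ gives the claim.

To prove \eqref{smooth}, take $\Lambda$ large, $\mu=\Lambda/\ell$, and $V=\diag(c_j'/(1+\mu c_j'))$. The function $\vr(\mu)=1-\tr V^2$ has the decreasing derivative $2\tr V^3$, and $\vr(1/\ell)\ge\ell^2/10$ by \eqref{class}. Hence
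\[
\vr\ge\ell^2/10+\mu\tr V^3\ge c\Lambda^{2/3}\|V\|_3^2 .
\]
Also $\mu+\tr V-\|\mathbf c'\|_1=O(\Lambda^2\ell)$.

Let $U$ consist of the two new columns of $W$, restricted to the old rows, and let $W'$ be the new $2\times2$ block. Apply Proposition \ref{p1}, and then the tail bounds for Gaussian quadratic forms in $U$. With probability at least $1-C\exp(-c\Lambda^{1/3})$, the matrix $\cG^{-1}$ is $\mathcal Y(\mathbf c')$ plus a scalar of size $O(\Lambda^2\ell)$, and
\[
\tr\cG^2\le C/\ell^2,\qquad\|\cG U\|_2^2\le\Lambda/\ell^2,\qquad\|U^T\cG U-\tr V\|+\|W'\|\le\sqrt\Lambda/\ell .
\]
On this event put $\eta=\Lambda^3$ and $\cK_y=(\mathcal Y(\mathbf c')+\eta\ell+y_1+y_2)^{-1}$. This matrix commutes with $\cG$, and $0\preceq\cK_y\preceq\cG$. Define
\[
Q_y=\|\mathbf c'\|_1+\eta\ell+y_1+y_2-W'-U^T\cK_yU .
\]
Then $Q_y\succeq\mu-\sqrt\Lambda/\ell\succeq0$ and $\|Q_y\|\le\Lambda^C/\ell$. By the Schur complement formula,
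\begin{gather*}
(\mathcal Y(\mathbf c',y)+\eta\ell)^{-1}=\begin{pmatrix}\cK_y&0\\0&0\end{pmatrix}+\begin{pmatrix}\cK_yU\\I\end{pmatrix}B_y\begin{pmatrix}\cK_yU\\I\end{pmatrix}^T,\\
B_y=\diag(y)(I+Q_y\diag(y))^{-1}.
\end{gather*}
Here $0\preceq B_y\preceq\diag(y)$, and $(I+Q_y\diag(y))^{-1}=I-Q_yB_y$ has norm at most $\Lambda^C$. The formula extends smoothly to $y_j=0$, where it corresponds to deleting that coordinate.

In the variables $y/\ell$, the matrices $\ell\cK_yU$, $\ell Q_y$ and $B_y/\ell$ and their first four derivatives have norm at most $\Lambda^C$. The derivatives of $\ell\cK_y$ have bounded trace norm. By Lemma \ref{l2}(ii), the derivatives of $\cF(\mathcal Y(\mathbf c',y)/\ell)$ are therefore at most $C\Lambda^C$. This holds for all large $\Lambda$ with the stated probability, so we may differentiate under the expectation. This gives the first part of \eqref{smooth}.

For the second part, differentiate the same formula with only $y_2$ treated as new. At $y_2=0$, the result is the derivative of $\cF(\cdot/\ell)$ at $\mathcal Y(\mathbf c',y_1)$ in the direction $I-gg^T$, where $g$ is the last Gaussian column. Since $g$ is independent of $\mathcal Y(\mathbf c',y_1)$, the expectation is zero. \qed

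\subsection{Proof of Proposition \ref{p3}}

Fix a large constant $\Lambda$, and an even $k\ge8$ to be chosen in Step 5. Put
\[
\mathcal N=\sum_{i,j}\phi_i\phi_jG_{ij}^k,\qquad\fr=\max_{\pi\in\Pi}\frac{|\pi^T(Y-h)|}{\pi^Th},\qquad p_*=\lceil(C_0+1)/\delta\rceil .
\]
Stop the process when a first ring is rejected, when \eqref{edges} fails for the current graph, or when one of the following fails:
\begin{enumerate}
\item[(S1)] $\fr\le\zeta$;
\item[(S2)] $\tr(\Psi G)^3\le2\ell_0^3$;
\item[(S3)] $\av{E^2}\le n^{2\delta}\fe^2$, and $\av{\Omega^p}$ is at most $n^\delta$ times its initial value for $p\in\{1,2,p_*\}$;
\item[(S4)] $\mathcal N\le\Lambda$;
\item[(S5)] the conditions \eqref{levels} of Step 6, which imply $\max_aG_{aa}\le C$.
\end{enumerate}
All estimates below refer to times before stopping. We show that the process is stopped with probability at most $2/\Lambda+o(1)$. This suffices, because $\Lambda$ is arbitrary.

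Initially $\Omega_a\le3\phi_a(G_0)_{aa}^2$. So initially $\av\Omega\le C$, and $\av{\Omega^p}\le C_p\ell_0^{p+1}$ for $p\ge2$. Since $\phi_a\ge n^{-C_0}$, conditions (S3) and (S5) imply (i) and (ii). All entries of $G$ are bounded, by positivity. Conditions (S1) and (S2) give $\|\wt G\|_2^2\le C/\vr$ and $\|\wt G\|_3\le C\ell_0/\vr$. H\"older's inequality and (S4) then give $\av N\le C\vr^{-1+2/(k-2)}$. Hence
\begin{equation}\label{intN}
\av N\text{ is dominated by a deterministic function with bounded integral.}
\end{equation}

\textit{Step 1: basic estimates.} For an irregular pair, either both $|E_a|,|E_b|\ge c$, or $|G_{ab}|>1$ and, by positivity, $\max(E_a,E_b)>\kappa$. The total weight $\sum\phi_a\phi_b$ of such pairs is $\prec\fe^4+\fe^2\ell_0$. So w.h.p.\ no ring is rejected. Put $\mathsf M_{ab}=|t^2\lambda_{ab}-S_{ab}|/(\phi_a\phi_b)\le C$, with $\lambda_{aa}=0$. The same description of irregular pairs, together with \eqref{edges}, gives
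\begin{equation}\label{miss}
\max_a\sum_b\phi_b\mathsf M_{ab}\prec L^2\ell,\qquad\sum_{a,b}\phi_a\phi_b\mathsf M_{ab}\prec1 .
\end{equation}

Let $X_0=G\Psi G$. Its diagonal is $Y$, $\|\wt X_0\|_2\le C\zeta$, and $\|X_0\be_a\|_\phi^2\le C\zeta Y_a$. For $X\succeq0$ define
\[
\mathcal L(X)=\sum_e\lambda_e\tr(T_eXT_eX_0)+\tr(\dot\Psi X).
\]
Expand the $2\times2$ trace, using $T_{ab}=t+O(t^2(|G_{ab}|+|E_aE_b|))$ and $\dot\psi=-Sh$. This gives
\begin{equation}\label{drift}
\mathcal L(X)=\sum_aX_{aa}\,(S(Y-h))_a+O\Big(\sum_a\phi_aX_{aa}\epsilon_a+\zeta^{2/3}\|\wt X\|_2\Big),
\end{equation}
where
\[
\epsilon_a=\sum_b\phi_b\big[(|G_{ab}|+|E_aE_b|+\mathsf M_{ab})Y_b+|E_b(X_0)_{ab}|+E_b^2Y_a\big].
\]
Indeed, the terms containing an off-diagonal entry of $X$ total at most
\[
C\sum_{a,b}\phi_a\phi_b|X_{ab}|\big(|(X_0)_{ab}|+|E_b|Y_a\big)\prec\|\wt X\|_2(\zeta+\fe\ell_0^{3/2}).
\]
By Cauchy--Schwarz,
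\[
\epsilon_a\le L^C\big(\ell^{3/2}(Y_a/\vr)^{1/2}+\ell^2|E_a|+\ell Y_a\big)+\sum_b\phi_b\mathsf M_{ab}Y_b .
\]
Using $\av{Y^{3/2}}^2\le\av Y\av{Y^2}$, \eqref{miss} and \eqref{small}, we obtain
\begin{equation}\label{eps}
\max_a\epsilon_a\le\zeta^{1/3},\qquad\av{Y\epsilon}\le L^C\ell^3\vr^{-1/2},\qquad|\mathcal L(X)|\le C\zeta^{1/3}\tr\wt X .
\end{equation}
The drift of $v^TG\Psi Gv$ is $\mathcal L(Gvv^TG)$, which is at most $C\zeta^{1/3}/\vr$ times the process itself. The maximal inequality for nonnegative supermartingales gives the last assertion of the proposition.

The trace norm $\iota_e$ of $\Psi^{1/2}J_e\Psi^{1/2}$ is at most $Ct(\sqrt{Y_aY_b}+|E_b|Y_a+|E_a|Y_b)$. From now on $\iota_e$ denotes this upper bound. It satisfies
\begin{equation}\label{iota}
\iota_e\prec\ell_0,\qquad\sum_e\lambda_e\iota_e^4\le L^C\ell^6 .
\end{equation}
By \eqref{var},
\begin{equation}\label{entry}
\sum_e\lambda_e(J_e)_{ij}^2\le CY_iY_j/\vr^2+C\av{E^2}\av{g_i^2g_j^2}\prec\zeta/\vr+L^2\ell^2 .
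\end{equation}

\textit{Step 2: condition (S1) and assertion (iii).} The matrices $(S_{ab}/\phi_a\phi_b)$ have bounded entries and bounded rank. Choose rows that span maximal volume. By Cramer's rule, every member of $\Pi$ is a combination of boundedly many fixed members, with coefficients in $[-1,1]$. So martingale bounds are needed only for finitely many $\pi$.

We use Doob's inequality on dyadic ranges of $\vr$. If a martingale has predictable quadratic variation at most $Q_u$, a deterministic multiple of a negative power of $\vr_u$, then w.h.p.\ it is at most $\zeta_u^{-1/12}Q_u^{1/2}$ for all $u$.

Let $X=G\diag(\pi)G$. Then $X_{aa}\le CY_a/\vr$ and $\|\wt X\|_2\le C\zeta/\vr$. By \eqref{var}, the martingale $\pi^TE$ has variance rate at most
\[
C\ell_0^4\vr^{-4}+L^C\ell^4\vr^{-2}\le C\ell_0^2\zeta^{2/3}\vr^{-3}.
\]
This proves the second part of (iii).

The jump of $\pi^TY$ is $2\tr(T_eZ)+O(\iota_e^2/\vr)$, where $Z=X\Psi G$. Here $\|\wt Z\|_2\le C\ell_0^3/\vr^2$ and $|Z_{aa}|\le C\ell_0Y_a/\vr$. So the variance rate is at most $C\ell_0^6\vr^{-4}+L^C\ell^6\vr^{-2}\le C\zeta^{8/3}/\vr$, and the martingale part is $O(\zeta^{5/4})$.

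The drift of $\pi^TY$ is $\mathcal L(X)$. By \eqref{eps}, the error term in \eqref{drift} is $O(\zeta^{4/3}/\vr)$. Since $\sum_aX_{aa}\psi_a=\pi^TY$, the main term is at most $\fr\,\upsilon\,\pi^TY$ in absolute value, where $\upsilon=\max_a(Sh)_a/\psi_a$. Thus
\[
\fr_u\le C\zeta_u^{5/4}+\int_0^u\upsilon\,(1+\zeta)\,\fr .
\]
Consider an interval on which $S$ is constant, with right endpoint $u'$. There $\psi_u=\psi_{u'}+(u'-u)Sh$, so $\upsilon\le1/(u'-u+c\vr_{u'})$. There are at most two such intervals. Hence $\upsilon\le C/\vr$ and $\exp\int_v^u\upsilon\le C\vr_v/\vr_u$. Gronwall's inequality gives
\[
\fr_u\le C\zeta_u^{5/4}+\frac C{\vr_u}\int_0^u\zeta^{5/4}\le C\zeta_u^{5/4}.
\]
This proves (iii) and improves (S1).

\textit{Step 3: condition (S2) and assertion (iv).} Let $X_i=G(\Psi G)^{i+1}\succeq0$. Then $(X_i)_{aa}\le C\ell_0^iY_a$ and $\|\wt X_i\|_2\le C\ell_0^i\zeta$. For $i\ge1$ we also have $\tr\wt X_i\le C\ell_0^i\zeta$.

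Expand the jump of $\tr(\Psi G)^p$ in powers of $J_e$. The linear term is $p\tr(T_eX_{p-1})$, and the rest is $\prec\ell_0^{p-2}\iota_e^2$. By \eqref{var} and \eqref{iota}, the variance rate is $\prec\ell_0^{2p}(\zeta/\vr+L^C\ell^2)$. The drift has four parts.
\begin{itemize}
\item The derivative of $\Psi$ and the quadratic terms containing $X_0$ add up to $p\mathcal L(X_{p-2})$. This is $O(\ell_0^p\zeta^{1/3}/\vr)$.
\item The other quadratic terms are $\sum_e\lambda_e\tr(T_eX_iT_eX_j)$ with $i,j\ge1$ and $i+j=p-2$. Each is at most
\[
C\tr\wt X_i\tr\wt X_j+C\ell_0^{p-2}\av{E^2}\av{Y^2}\le C\ell_0^p(\zeta/\vr+L^C\ell^2).
\]
\item The cubic terms are $\tr(T_eX_iT_eX_jT_eX_l)$ with $i+j+l=p-3$. By parity, each monomial contains a diagonal entry of $T_e$ or an off-diagonal entry of one of the three matrices $X$. So each term is at most
\[
Ct\,\ell_0^{p-3}\iota_e^2\Big(|E_b|Y_a+|E_a|Y_b+\sum_{r\le p}\ell_0^{-r}|(X_r)_{ab}|\Big).
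\]
By Cauchy--Schwarz and \eqref{iota}, their total is at most $L^C\ell_0^p\zeta^{2/3}$. Note that $\int\zeta^{2/3}\le C\ell_0^{4/3}$.
\item The terms of higher order total $\prec L^C\ell^2\ell_0^p$, by \eqref{iota}.
\end{itemize}
Each part integrates to $o(\ell_0^p)$, and the martingale part is $o_P(\ell_0^p)$ uniformly in time. This proves (iv) and improves (S2).

\textit{Step 4: condition (S3).} By \eqref{entry}, the drift of $\av{E^2}$ is at most $C\av{Y^2}/\vr^2+C\av N\av{E^2}$. By \eqref{intN}, its stopped expectation is at most $Cn^\delta\fe^2$. Markov's inequality gives the required bound.

Fix a node $i$. The jump of $g_i$ is $z=J_e\be_i=z_1g_a+z_2g_b$. Here $|z_1|\le Ct(|G_{ib}|+|E_bG_{ia}|)$, and symmetrically for $z_2$. Using \eqref{eps} and \eqref{entry}, we get
\begin{gather*}
\sum_e\lambda_e\,z^T\Psi z\le CY_i/\vr,\qquad\sum_e\lambda_e\av{z^4}\le C(\av N+1)N_i,\\
\sum_e\lambda_e\av{g_i^2z^2}\le CY_i\vr^{-2}N_i^{1/2}\av{Y^2}^{1/2}+L^C\ell^2Y_i/\vr\le\zeta^{1/2}Y_i/\vr .
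\end{gather*}
So the drift of $\Omega_i$ is at most $C(\zeta^{1/3}/\vr+\av N+1)\Omega_i$. This settles $p=1$.

For $p\ge2$, let $\Delta$ be the jump of $\Omega_i$. Its linear part is $\Delta_1=f^Tz$, where $f=2\Psi g_i+4\Phi g_i^3$. By H\"older's inequality,
\[
\|G\Phi g_i^3\|_\phi\le\sum_j\phi_j|G_{ij}|^3\|g_j\|_\phi\le CN_i^{3/4}\av{Y^2}^{1/4}\vr^{-1/2},
\]
and $|(Gf)_a|\le C\sqrt{Y_iY_a}+CN_i^{3/4}N_a^{1/4}$. Hence $\|Gf\|_\phi^2\prec\zeta\Omega_i$ and $\|Gf\|_\infty^2\prec\ell_0\Omega_i$. By \eqref{var},
\[
\sum_e\lambda_e\Delta_1^2\le\zeta^{1/2}\Omega_i^2/\vr .
\]
Put $\Omega'=z^T\Psi z+\av{z^4}$ and fix $\omega\in(0,1)$. If $\Omega'\le\omega\Omega_i$, then $|\Delta|\le C\Omega_i$ and $(\Delta-\Delta_1)^2\le C\Omega_i(\omega z^T\Psi z+\av{z^4})$. Otherwise $\Omega_i+|\Delta|\le C_\omega\Omega'$. In both cases
\begin{multline*}
(\Omega_i+\Delta)^p-\Omega_i^p-p\Omega_i^{p-1}\Delta\\
\le C_p\Omega_i^{p-2}\Delta_1^2+C_p\Omega_i^{p-1}\big(\omega z^T\Psi z+\av{z^4}\big)+C_{p,\omega}\Omega'^p .
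\end{multline*}
Since $\Omega'\le C(z_1^2\Omega_a+z_2^2\Omega_b)$,
\[
\sum_i\phi_i\sum_e\lambda_e\Omega'^p\le C_p\sum_{a,b}\phi_a\phi_b(N_b+E_b^2N_a)\Omega_a^p\le C_p(\av N+1)\av{\Omega^p}.
\]
The drift of $\av{\Omega^p}$ is therefore at most
\[
\big[(C_p\omega+o(1))/\vr+C_{p,\omega}(\av N+1)\big]\av{\Omega^p}.
\]
For small $\omega$, its stopped expectation grows by a factor of at most $Cn^{\delta/2}$. Markov's inequality completes the step.

\textit{Step 5: condition (S4).} We use two elementary inequalities:
\begin{align*}
(g+j)^k-g^k-kg^{k-1}j&\le2j^k+C_kg^{k-2}j^2,\\
(x_1+x_2+x_3)^k&\le2(x_1^k+x_2^k)+C_k\big((x_1x_2)^{k/2}+x_3^k\big)\qquad(x_1,x_2,x_3\ge0).
\end{align*}
Apply the first with $g=G_{ij}$ and $j=(J_e)_{ij}$. By \eqref{entry} and $\av N\prec1$, its last term contributes $o(1)$ to the integrated drift of $\mathcal N$.

Apply the second to $|(J_e)_{ij}|$, with $x_1=|T_{ab}G_{ia}G_{bj}|$, with $x_2=|T_{ab}G_{ib}G_{aj}|$, and with $x_3$ the contribution of the diagonal of $T_e$. Also
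\[
|T_{ab}|^k\le t^k\big(2+C_k(G_{ab}^4+E_a^2E_b^2)\big).
\]
Since all entries of $G$ are bounded, the terms carrying $C_k$ total at most
\[
C_k\sum_{a,b}\phi_a\phi_b\big[\av{g_a^4g_b^4}^2+E_b^2N_a^2+(G_{ab}^4+E_a^2E_b^2)N_aN_b\big]\prec\ell^2 .
\]
The remaining terms total at most $C_1t^{k-2}\mathcal N^2$, where $C_1$ does not depend on $k$ or $\Lambda$. Choose $k$ with $C_1t^{k-2}\Lambda^2\le1$. Initially $\mathcal N\le1+o(1)$, so its stopped expectation is at most $2+o(1)$. Thus (S4) fails with probability at most $2/\Lambda+o(1)$.

\textit{Step 6: condition (S5).} Short cycles do change some $G_{ii}$ by a constant amount. We show that such changes can compound only boundedly many times.

Call a jump \textit{large for $i$} if $(J_e)_{ii}>\omega$, for a small constant $\omega$. The compensated sum of the other jumps of $G_{ii}$ has jumps at most $\omega$. By \eqref{entry}, its predictable quadratic variation is at most $Q=L^{-1/2}$. By the Bennett--Freedman inequality, it ever exceeds $y$ with probability at most $(\mathrm eQ/(\omega y))^{y/\omega}$. Take $y=\kappa/2$ and $\omega$ small. The compensator of the large jumps only decreases $G_{ii}$. So w.h.p., for all $i$,
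\begin{equation}\label{large}
G_{ii}\le1+\kappa+\text{(the sum of the large jumps of $G_{ii}$)} .
\end{equation}
Large jumps exist only if $t\ge c\omega$, so for the rest of this step we may assume $\lambda_e\le C\phi_a\phi_b$.

Write $i\approx a$ if $|G_{ia}|>\omega'$, where $\omega'$ is a much smaller constant. The nodes related to a given $i$ have total weight at most $CN_i\prec\ell$. If the jump at $\{a,b\}$ is large for $i$, we can label its endpoints so that $i\approx a$. Call it \textit{simple for $i$} if $b\not\approx i$, $b\not\approx a$, and neither $i$ nor $a$ has had a large jump before.

Give each node a level $l_i$, initially zero. At a large jump for $i$, replace $l_i$ by $\max(1,l_b)$ if the jump is simple, and by $1+\max(l_i,l_a,l_b)$ otherwise. Put $B_0=0$ and $B_{l+1}=B_l+C_\kappa(2+B_l)^3$, with $C_\kappa$ large.

Given \eqref{large}, induction shows that the large jumps of $G_{ii}$ sum to at most $B_{l_i}$. For a jump that is not simple, this follows from Lemma \ref{l1} and positivity. For a simple jump, $G_{ia}^2\le(1+\kappa)^2$, so
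\[
(J_e)_{ii}\le\frac{t^2(B_{l_b}+\kappa)(1+\kappa)^2}{(1-\omega')^2-4\kappa^2}+C\omega'\le\max(B_{l_b},1).
\]
Let $\mathcal D_l=\sum_i\phi_i1_{\{l_i\ge l\}}$. Fix $l_*$, depending only on $c_0$ and $C_0$, with $\ell^{(l_*-1)/2}\le n^{-C_0-1}$. The conditions in (S5) are
\begin{equation}\label{levels}
\eqref{large}\text{ holds for all }i,\qquad\mathcal D_1\le1,\qquad\mathcal D_{l_*}=0 .
\end{equation}

By \eqref{entry}, the stopped expectation of $\mathcal D_1$ is $\prec\fe^2\to0$. For $l\ge1$, simple jumps increase $\mathcal D_{l+1}$ at rate at most $C\av N\mathcal D_{l+1}$. Any other increase involves a triple $(i,a,b)$ with $i\approx a$ and a member of level at least $l$. There are two cases.
\begin{itemize}
\item If $b\approx i$ or $b\approx a$, such triples have total weight $\prec\ell^2\mathcal D_l$.
\item Otherwise $|E_b|>\omega'$, because the jump is large. Also $i$ or $a$ has positive level, because it is not simple. Such triples have total weight $\prec\ell(\fe^2+\mathcal D_1)\mathcal D_l$.
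\end{itemize}
By \eqref{intN} and induction, the stopped expectation of $\mathcal D_l$ is at most $C\ell^{(l-1)/2}$. Since $\phi_i\ge n^{-C_0}$, we have $\mathcal D_{l_*}=0$ w.h.p. This closes the stopping argument.

\textit{Step 7: assertion (v).} By \eqref{flow},
\[
G_u^{-1}-H_u-\diag(m)=\int_0^u\Big(\sum_e\lambda_eT_e-t^{-1}S\Big).
\]
Let $R_2$ come from $-t^{-1}S$ and the off-diagonal entries of the $T_e$. After conjugation by $\Phi^{-1/2}$, its integrand has entries
\[
\frac{S_{ab}}{\phi_a\phi_b}\,\wt G_{ab}+\sqrt{\phi_a\phi_b}\;O\big(t^{-1}\mathsf M_{ab}+G_{ab}^2+|E_aE_b|\big).
\]
By \eqref{miss}, its Hilbert--Schmidt norm is $\prec\vr^{-1/2}$. By the decomposition in Step 2, the first term is a sum of boundedly many matrices $U\wt GU'$ with $U,U'$ bounded and diagonal. So it has operator norm at most $C\ell_0/\vr$. The Schur test bounds the norm of the second term by $n^{C\delta}(L^2\ell+\ell_0/\vr)$. Integration gives both bounds on $R_2$.

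The diagonal entries of the $T_e$ sum to
\[
(SE)_a+\phi_a\,O\Big(\sum_b\phi_b|E_b|(\mathsf M_{ab}+|G_{ab}|+|E_b|)\Big).
\]
By (iii) and Cauchy--Schwarz, $\|R_1\|\prec\ell_0\zeta^{1/4}+\fe L\ell^{1/2}$. This is at most $L^C\ell$. In the short run $\fe^2\le C\ell^3/s$, so it is $o(\ell)$. \qed

\subsection{Proof of Lemma \ref{l1}}

On the block $\{a,b\}$, write $G=I+\mathcal E$ and note that $\Delta_e=(I+w\sigma_e)^{-1}-I$. Then
\[
I+\Delta_e(I+\mathcal E)=(I+w\sigma_e)^{-1}(I-w\sigma_e\mathcal E),
\]
which has determinant $\mathsf d_e(w)/(1-w^2)$. So no eigenvalue of $G^{-1}+\Delta_e$ crosses zero as $w$ increases. The Woodbury identity gives $T_e=(I-w\sigma_e\mathcal E)^{-1}w\sigma_e$, which is the stated matrix. \qed

\subsection{Proof of Lemma \ref{l2}}

For (i), let $f$ decrease from one to zero on $[x,x+\epsilon]$, and let $F$ increase from zero to one on $[j-1,j]$. Then
\[
1_{\{\lambda_j(M)\le x\}}\le F(\tr f(M))\le1_{\{\lambda_j(M)\le x+\epsilon\}}.
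\]
Products of such observables determine the limiting joint distribution functions.

For (ii), put $g(y)=f(1/y-\eta)$ for $y>0$, and $g(y)=0$ otherwise. For large $\eta$, the derivative $g'$ is smooth and supported in $[1/(2\eta),2/\eta]$, and its derivatives are bounded by powers of $\eta$. The derivative of $\tr g(K)$ in the direction $J$ is $\tr(g'(K)J)$. Write $g'$ as a Fourier integral and differentiate $\mathrm e^{\mathrm i\xi K}$ by Duhamel's formula. This bounds the $j$th derivative by $C\int|\xi|^{j-1}|\wh{g'}(\xi)|\,\dd\xi$ times the product of the trace norms of the directions. The chain rule concludes. \qed

\subsection{Proof of Lemma \ref{l3}}

In the long run, put $\omega_a=\min(1,L\phi_a/\ell)$, which lies between $\phi_a/\ell$ and $L\phi_a/\ell$. Then $\ell^2\le\vr_1\le L\ell^2$. Up to $O(\varsigma\phi_a)$, the quantity $\phi_a-h_a$ is of order $\phi_a\omega_a$. Hence
\[
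\psi_1=(1-t^2d)\phi+t^2P(\phi-h)\asymp\vr_1\phi,\qquad\psi_u=\psi_1+\int_u^1Sh\asymp\vr_u\phi .
\]
Next, $(G_0\phi)_a\asymp\ell\omega_a/L\le\phi_a$ gives $\vr_1\ge cL\ell_0^3/\ell$. Together with $\vr_1\ge\ell^2$, this yields $\vr_1\ge cL^{2/3}\ell_0^2$. Finally, $\av{m^2}\le C(\varsigma\ell+L^2\ell)$.

In the short run, $\bar S_{1-s}$ has positive entries and $\bar S_{1-s}\phi=(t^2d-s)\phi$. Also $\bar S_{1-s}\one\le C\|\phi\|_1\phi$. Summing the Neumann series gives
\[
|m_a|\le C(\varsigma+\ell\phi_a/s),\qquad\av m=x\ell/(s+1-t^2d).
\]
Since $\varsigma\le\ell^4$, it follows that $\av{m^2}\le C\ell^5/s^2$ and $\av{|\phi-h|}\le C\ell^4/s=o(\ell^2)$. Therefore
\[
\psi_{1-s}=(s+1-t^2d)\phi+\bar S_{1-s}(\phi-h)=(s+o(\ell^2))\phi,
\]
and the remaining assertions follow from the definitions. \qed

\end{document}
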